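# The strongest dependence attainable by high-dimensional copulas built from $n$ power functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Farlie–Gumbel–Morgenstern copulas use two power functions per coordinate and admit only moderate dependence. We determine what $n$ freely chosen power functions can achieve as $n\to\infty$. We decompose the uniform distribution into components built from $n$ powers so that the resulting latent-variable copulas approximate every $d$-variate copula within Wasserstein distance $(1+o(1))\sqrt{\gamma d}/n$. Here $\gamma=1$ for complex exponents. For real exponents, $\gamma\in(1,4\pi^2/27)$ is the value of an explicit convex problem. For $d\ge3$, no choice of exponents and coefficients has an asymptotically smaller worst-case error. In every dimension, we find sharp asymptotics for the largest multivariate Spearman's rhos and for the smallest variance of the sum among copulas with such a stochastic representation. We also find the cost of requiring the representation. It doubles the gap between the bivariate Spearman's rho and one, and this loss vanishes for the average pairwise rho as $d$ grows. For complex exponents, it multiplies the smallest variance of the sum by $d$.

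**Keywords:** generalized Farlie–Gumbel–Morgenstern copulas, stochastic representation, matrix-exponential distributions, measures of multivariate association, extreme negative dependence

## 1 Introduction

The Farlie–Gumbel–Morgenstern (FGM) copula is a linear combination of $u$ and $u^2$ in each coordinate. This makes it easy to integrate, but limits its Spearman's rho to $1/3$. There are two classical remedies. One is to move the exponents: Huang and Kotz (1999) reach $3/8$ with $u$ and $u^3$. The other is to add exponents, as in iterated FGM copulas (Huang and Kotz, 1984) and Bernstein copulas (Sancetta and Satchell, 2004). With $u,\dots,u^n$, the copula of Baker (2008) reaches $1-2/(n+1)$.

Blier-Wong, Cossette, Legros and Marceau (2024) carry the first remedy to high dimensions. They write the exponential distribution as a Coxian-2 distribution and couple the initial phases. Their generalized FGM (GFGM) copulas have the form
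$$
C(\boldsymbol u)=E\Big[\prod_{m=1}^dF_{m,J_m}(u_m)\Big],\tag{1}
$$
where $\boldsymbol J$ is a Bernoulli vector and each cumulative distribution function (cdf) $F_{m,j}$ is a combination of $u$ and $u^{1/(1-p_m)}$. Any $\boldsymbol J$ with the right margins gives a copula, which is sampled by drawing $\boldsymbol J$ and then $d$ independent coordinates. These authors compute extreme values of measures of association, and they propose an extension to general phase-type distributions. Cossette et al. (2024) bound sums under GFGM dependence, and Blier-Wong (2026) extends the Bernoulli representation to Sarmanov copulas.

The underlying question is how far power functions can go, and what is lost by insisting on the form (1). Phase-type constructions improve slowly. With exponential margins and $n$ phases, the correlation falls short of one by about $(\log n)/n$ in Bladt and Nielsen (2010) and $4/n$ in Buchholz (2021). The variance bound of Aldous and Shepp (1987) rules out a better order than $1/n$ for these constructions.

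Matrix-exponential distributions, which Cheung, Peralta and Woo (2022) use for dependence modelling, can be more concentrated. The closest sharp result we know is that of Battagliola and Peralta (2026): a single such distribution with mean one and $n$ real poles has least variance asymptotic to $\pi^2/n^2$. A copula needs more. The same $n$ exponents must produce concentrated distributions at every location, and these must average exactly to the uniform distribution.

We answer the question to leading order, optimizing over both exponents and coefficients. Each entry below holds up to a factor $1+o(1)$ as $n\to\infty$ with $d$ fixed. The constant is $\gamma=1$ for complex exponents, and $1<\gamma<4\pi^2/27$ for real exponents.

| Quantity | All copulas with $n$ powers | Those of the form (1) |
|---|---|---|
| Worst-case squared Wasserstein error, $d\ge3$ | $d\gamma/n^2$ | $d\gamma/n^2$ |
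| One minus the largest Spearman's rho, $d=2$ | $6\gamma/n^2$ | $12\gamma/n^2$ |
| One minus the largest average pairwise rho | between $12\gamma(1-1/d)/n^2$ and $12\gamma/n^2$ | $12\gamma/n^2$ |
| Smallest variance of $U_1+\dots+U_d$ | $1/n^2$ (complex exponents) | $d\gamma/n^2$ |

For copulas of the form (1), we also find the sharp constants for the largest values of the three multivariate Spearman's rhos studied by Blier-Wong et al. (2024).

Section 2 defines the classes and collects univariate tools. Section 3 gives the optimal representation and its consequences. Section 4 treats the bivariate case, and Section 5 treats extreme negative dependence. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $|S|$ for Lebesgue measure, $\|\nu\|$ for the mass of a measure, and $\varphi_R$ for the characteristic function of a random variable (rv) $R$. The vector $\boldsymbol U_{-m}$ is $\boldsymbol U$ without its $m$th coordinate. The distance from $y\in\mathbb R$ to $2\mathbb Z$ is $\langle y\rangle$. This map is 1-Lipschitz and fixes $[0,1]$, and $\cos(\pi l\langle y\rangle)=\cos(\pi ly)$ for integers $l$. A *weight* is a continuous function on $[0,1]$ that is positive on $(0,1)$.

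### 2.2 Power copulas and their stochastic representation

Let $\Lambda$ be a finite multiset of complex numbers with positive real parts. Let $\mathcal E(\Lambda)$ be the span of the functions $u^\lambda(\log u)^j$, where $\lambda\in\Lambda$ and $j\ge0$ is less than the multiplicity of $\lambda$. Our lower bounds allow the logarithms, and our constructions do not use them.

**Definition 1.** The class $\mathcal P_n^d$ consists of the $d$-variate copulas in $\mathcal E(\Lambda_1)\otimes\dots\otimes\mathcal E(\Lambda_d)$, for some $\Lambda_1,\dots,\Lambda_d$ with at most $n$ elements each. The subclass $\mathcal S_n^d$ consists of those of the form (1), where $\boldsymbol J$ takes finitely many values and each $F_{m,j}\in\mathcal E(\Lambda_m)$ is a cdf on $[0,1]$.

A pair $(U,Z)$ has *order* $n$ if $U$ is standard uniform and its conditional cdf given $Z$ lies almost surely in one space $\mathcal E(\Lambda)$, where $\Lambda$ has at most $n$ elements.

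We call this the *complex case*. In the *real case*, all exponents must be real. Statements apply to both cases unless we say otherwise.

GFGM copulas lie in $\mathcal S_2^d$, and Bernstein copulas of degree $n$ lie in $\mathcal S_n^d$. In the complex case, $\mathcal S_n^d$ also contains every phase-type extension with $n$ phases. Indeed, if a standard exponential rv $X$ is an absorption time with subgenerator $T$, then the cdf of $e^{-X}$ given the initial phase lies in $\mathcal E(\Lambda)$, where $\Lambda$ is the spectrum of $-T$.

If $\boldsymbol U$ has its cdf in $\mathcal P_n^d$, then $(U_m,\boldsymbol U_{-m})$ has order $n$, because conditional densities are normalized sections of the joint density. Under (1), the pair $(U_m,J_m)$ also has order $n$.

We now define the constants. For a finite measure $\nu$ on the open right half-plane and a measurable function $D\ge0$ on $\mathbb R$, put
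$$
D_\nu(t)=\int\frac{2\operatorname{Re}\zeta}{|\zeta+it|^2}\,d\nu(\zeta),\qquad
b_D(u)=\frac{|\{t:D(t)\ge\log(1/u)\}|}{2\pi u}.
$$
Then $\int D_\nu=2\pi\|\nu\|$ and $\int_0^1b_D=\frac1{2\pi}\int D$.

In the complex case, let $\mathcal B$ consist of all $b:(0,1)\to[0,\infty)$ such that $\int b\le1$ and $ub(u)$ is nondecreasing. In the real case, let $\mathcal B$ consist only of the functions $b_{D_\nu}$ with $\nu$ carried by $(0,\infty)$ and $\|\nu\|\le1$. For a weight $w$, set
$$
\Gamma(w)=\inf_{b\in\mathcal B}\int_0^1\frac{w(u)}{b(u)^2}\,du,\qquad \gamma=\Gamma(1).
$$
Informally, $1/(nb(u))$ is the smallest standard deviation that the exponents allow near $u$.

**Proposition 1.**

1. In the complex case, $\Gamma(w)\ge(\int w^{1/3})^3$, with equality if $u^3w(u)$ is nondecreasing. In particular, $\gamma=1$.
2. In the real case,
$$
\gamma=\min_{\|\nu\|\le1}\frac{2\pi^2}{3}\int_0^\infty t^{-3}e^{-3D_\nu(t)}\,dt,\tag{2}
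$$
where $\nu$ is carried by $(0,\infty)$, and $1<\gamma<4\pi^2/27$. The support of any minimizer is an infinite sequence decreasing to zero.

*Proof.* Part 1 is Hölder's inequality, with equality for $b$ proportional to $w^{1/3}$.

For part 2, let $b=b_{D_\nu}$. Since $D_\nu$ is even and decreasing in $|t|$, a number $t>0$ exceeds $\pi ub(u)$ exactly when $u<e^{-D_\nu(t)}$. Integrating $b(u)^{-2}=2\pi^2u^2\int_{\pi ub(u)}^\infty t^{-3}dt$ over $u$ gives the functional in (2). For $t\ne0$, the function $2\zeta/(\zeta^2+t^2)$ vanishes at $0$ and $\infty$. Vague compactness and Fatou's lemma therefore give a minimizer.

For $\nu$ uniform on $(0,3/2)$, we have $D_\nu(t)=\frac23\log(1+\frac9{4t^2})$, and the functional equals $4\pi^2/27$. The value $1$ would require $b=1$ almost everywhere. This is impossible, since $D_\nu>0$ forces $b(u)\to\infty$ as $u\to1$.

Let $\nu$ be a minimizer, and put
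$$
\Phi(\zeta)=\int_0^\infty t^{-3}e^{-3D_\nu(t)}\frac{2\zeta}{\zeta^2+t^2}\,dt.
$$
Move a small fraction of the restriction of $\nu$ to a compact set $I\subset(0,\infty)$ to the point $\zeta$. Differentiating in that fraction gives $\nu(I)\Phi(\zeta)\le\int_I\Phi\,d\nu$. Hence $\Phi$ is maximal at every point of the support.

The function $\Phi$ is positive and analytic on $(0,\infty)$, and it vanishes at infinity. So the support is bounded and can accumulate only at zero. It is infinite, since otherwise $D_\nu$ would be bounded and the integral in (2) would diverge. In particular, the uniform measure is not a minimizer. ∎

The cube in part 1 is the one familiar from high-resolution quantization (Panter and Dite, 1951).

### 2.3 Some univariate results

Throughout, $Y$ denotes a rv with density
$$
\frac{4\cos^2(\pi y/2)}{\pi^2(1-y^2)^2}.
$$
This is the normalized square of the Fourier transform of $\cos t\,1_{\{|t|\le\pi/2\}}$. Hence $Y$ is symmetric, has variance one, and satisfies $\varphi_Y(t)=0$ for $|t|\ge\pi$. It has the least variance among rvs with the last property (Bohman, 1960).

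Complex exponents require a version of this fact for arbitrary sets of frequencies. The proof uses periodization, as in Boas and Kac (1945). Kolountzakis and Révész (2006, Problem 5) pose a related discrete question.

**Lemma 1.** If $R$ has variance $\sigma^2\in(0,\infty)$, then $|\{t:\varphi_R(t)\ne0\}|\ge2\pi/\sigma$.

*Proof.* Assume $E[R]=0$. Put $a=\pi/(2\sigma)$ and $S=\{t>0:\varphi_R(t)\ne0\}$. For $0<s<\pi/2$ and all real $y$,
$$
\cos y\ge\cos s-\frac{\sin s}{2s}(y^2-s^2),
$$
because the difference is even, decreases on $(0,s)$ and increases on $(s,\infty)$. Taking $y=tR$ and $s=t\sigma$ shows that $(0,a)\subset S$.

Let $h\in(a,2a)$, and suppose that every $kh$, $k\ge1$, is a non-isolated zero of $\varphi_R$. By Taylor's formula, $\varphi_R'$ and $\varphi_R''$ also vanish at these points. Thus $hR$ is uniform modulo $2\pi$, and $E[(R^2-\sigma^2)p(hR)]=0$ for every continuous $2\pi$-periodic $p$. Since $h\sigma<\pi$, there is a nonzero such $p\ge0$ that vanishes on $[-h\sigma,h\sigma]$. For this $p$ the expectation is positive, a contradiction.

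Isolated zeros are countable, so almost every $h\in(a,2a)$ has a multiple in $S$. Therefore
$$
a\le\int_a^{2a}\sum_{k\ge1}1_S(kh)\,dh=\int_{S\cap(a,\infty)}\ \sum_{s/(2a)<k<s/a}\frac1k\ ds.
$$
If $k_0$ is the first index in the inner sum, all its indices lie in $[k_0,2k_0)$, so the sum is at most one. Hence $|S|\ge2a$, and symmetry completes the proof. ∎

The next lemma shows what a concentrated distribution requires of its exponents. It also holds along subsequences.

**Lemma 2.** Let $\nu_n=n^{-1}\sum_{\lambda\in\Lambda_n}\delta_{\lambda/n}$, and let $U_n$ have its cdf in $\mathcal E(\Lambda_n)$. Suppose that $u_n\to u\in(0,1)$ and that $n(U_n-u_n)$ converges in distribution to $R$. If $\varphi_R(t/u)\ne0$, then
$$
\liminf_nD_{\nu_n}(t)\ge\log(1/u).
$$

*Proof.* The density $f_n$ of $X_n=-\log U_n$ lies in the space $H_n\subset L^2(0,\infty)$ spanned by the corresponding functions $x^je^{-\lambda x}$. This space has the orthonormal Takenaka–Malmquist basis (see Walsh, 1935), whose Laplace transforms are
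$$
\frac{\sqrt{2\operatorname{Re}\lambda_j}}{s+\lambda_j}\prod_{k<j}\frac{s-\bar\lambda_k}{s+\lambda_k}.
$$
The products have modulus one on the imaginary axis. By the Cauchy–Schwarz inequality,
$$
\Big|\int_0^\infty g(y)e^{-inty}\,dy\Big|^2\le D_{\nu_n}(t)\,\|g\|_2^2,\qquad g\in H_n.\tag{3}
$$

Put $x_n=-\log u_n$, $x=-\log u$ and $\xi_n=X_n-x_n$. Then $n\xi_n$ converges in distribution to $-R/u$. Since $H_n$ is invariant under left shifts, it contains
$$
g(y)=\int_0^{x_n}e^{ints}f_n(y+x_n-s)\,ds=e^{inty}E\big[e^{-int\xi_n}1_{(0,x_n)}(y-\xi_n)\big].
$$
The function $g(y)e^{-inty}$ differs from $E[e^{-int\xi_n}]1_{(0,x_n)}(y)$ by a function bounded by one, whose $L^1$ norm is at most $2E[\min(|\xi_n|,x_n)]\to0$. So the left side of (3) tends to $|\varphi_R(t/u)|^2x^2$, while $\|g\|_2^2\to|\varphi_R(t/u)|^2x$. ∎

For the converse, fix $\beta>0$ and a finitely supported measure $\nu$ on the open right half-plane that is invariant under conjugation. Let $\mathcal V_n$ be the span of the polynomials of degree at most $\beta n$ and the powers $u^\mu$ with
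$$
\mu=n\zeta+k/n,\qquad \zeta\in\operatorname{supp}\nu,\quad k=1,\dots,\lfloor n\nu(\{\zeta\})\rfloor.\tag{4}
$$
For large $n$, the numbers (4) are distinct. The space $\mathcal V_n$ is closed under conjugation and has dimension at most $(\|\nu\|+\beta)n+1$. Put $\Omega(0)=\Omega(1)=\infty$ and, with $\sup\emptyset=0$,
$$
\Omega(u)=\max\Big\{\frac{\beta}{\sqrt{u(1-u)}},\ \sup\{\omega>0:D_\nu(t)>\log(1/u)\text{ for all }|t|\le\omega u\}\Big\}.
$$

**Lemma 3.** Let $u_0\in[0,1]$ and $0<\omega<\Omega(u_0)$. Then $u_0$ has a neighbourhood $I$ in $[0,1]$ on which $\Omega\ge\omega$, so $\Omega$ is lower semicontinuous. Moreover, $I$ can be chosen so that, for every $\chi\in C^\infty[0,1]$ supported in $I$ and every $k$,
$$
\sup_{|s|\le n\omega}\ \inf_{f\in\mathcal V_n}\ \sup_{0\le u\le1}|\chi(u)e^{isu}-f(u)|=O(n^{-k}).
$$

*Proof.* Suppose first that $\omega\sqrt{u_0(1-u_0)}<\beta$. Choose a compact neighbourhood $I$ on which this inequality persists, and substitute $u=\sin^2(\theta/2)$. For $|l|>\beta n$, the phase $su-l\theta$ has derivative at least a constant times $|l|$ in absolute value on the support of $\chi$. Its higher derivatives are $O(|l|)$.

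Repeated integration by parts shows that the $l$th Fourier coefficient of $\chi(u)e^{isu}$ is $O(|l|^{-k-1})$. This function is even in $\theta$, so its Fourier sum over $|l|\le\beta n$ is the required polynomial in $u$.

Otherwise, we can choose $I=[a,a']\subset(0,1)$, $T>\omega a'$ and $\eta>0$ such that $D_\nu\ge L+2\eta$ on $[-T,T]$, where $L=\log(1/a)$. Let $z=c+i\tau$ with $c=A\log n$, for a constant $A$ chosen below. Fourier inversion gives
$$
\chi(u)e^{isu}=\frac1{2\pi}\int_{\mathbb R}G(z)u^z\,d\tau,\qquad G(z)=\int\chi(e^{-x})e^{ise^{-x}+zx}\,dx.
$$
It suffices to bound $\int|G(z)|\delta(z)\,d\tau$, where $\delta(z)\le1$ is the uniform distance from $u^z$ to $\mathcal V_n$.

By the Müntz–Szász formula (see Borwein and Erdélyi, 1995), the $L^2(0,1)$ distance from $u^{z-1}$ to the span of the $u^{\mu-1}$ is
$$
(2c-1)^{-1/2}\prod_\mu\Big|\frac{z-\mu}{z+\bar\mu-1}\Big|.
$$
The square of each factor in the product equals $1-(2c-1)(2\operatorname{Re}\mu-1)/|z+\bar\mu-1|^2$. Integrating the best approximation from $0$ to $u$, we obtain
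$$
\delta(z)\le|z|\exp\Big\{-\big(c-\tfrac12\big)\sum_\mu\frac{2\operatorname{Re}\mu-1}{|z+\bar\mu-1|^2}\Big\}.
$$
For $|\tau|\le nT$, the sum is $D_\nu(\tau/n)+o(1)$ uniformly. Thus $\delta(z)\le|z|e^{-c(L+\eta)}$ for large $n$. Since $G(z)=O(e^{cL})$, this range contributes $O(n^{2-A\eta})$.

For $|\tau|>nT$, the phase $\tau x+se^{-x}$ has derivative at least $(1-\omega a'/T)|\tau|$ in absolute value, and its higher derivatives are $O(|\tau|)$. Integrating by parts $r\ge2$ times gives $G(z)=O(e^{cL}(c/|\tau|)^r)$. This range contributes $O(n^{AL+1-r}\log^rn)$. Choose $A$ large, and then $r$ large. ∎

**Lemma 4.** Let $b\in\mathcal B$ be positive, $\varepsilon>0$ and $0<\delta<1/2$. One can choose $\nu$ above so that $\|\nu\|\le1+\varepsilon$ and $\Omega\ge\pi b$ on $[\delta,1-\delta]$. In the real case, $\nu$ can be taken on $(0,\infty)$.

*Proof.* In the complex case, let
$$
H(t)=\sup\{\log(1/u):\delta\le u\le1-\delta,\ \pi ub(u)\ge|t|\}.
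$$
This function is bounded, even, nonincreasing in $|t|$ and compactly supported. Since $|\{H>x\}|\le2\pi e^{-x}b(e^{-x})$, we have $\int H\le2\pi$. Choose an even, continuous, compactly supported $h\ge0$ that exceeds $H$ by a fixed positive amount on the support of $H$, with $\int h\le2\pi(1+\varepsilon)$.

Place the measure $h(y)\,dy/(2\pi)$ on the line $\zeta=\alpha+iy$. Its function $D$ is the Poisson integral of $h$, which tends uniformly to $h$ as $\alpha\downarrow0$. For small $\alpha$, a fine symmetric discretization gives $\nu$ with $D_\nu>H$ on the support of $H$, as required.

In the real case, write $b=b_{D_{\nu_0}}$. For $u\in[\delta,1-\delta]$, the points $t_u=\pi ub(u)$ lie in a compact subset of $(0,\infty)$ and satisfy $D_{\nu_0}(t_u)\ge\log(1/u)$. Approximate $(1+\varepsilon)\nu_0$ weakly by finitely supported measures $\nu$ of the same mass. Then $D_\nu\to(1+\varepsilon)D_{\nu_0}$ uniformly on that compact set. Eventually $D_\nu(t_u)>\log(1/u)$ for all these $u$, and monotonicity in $|t|$ completes the proof. ∎

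## 3 An optimal high-dimensional construction

### 3.1 A lower bound

All our lower bounds follow from one statement about predicting a coordinate. The truncation in it makes the bound insensitive to events of small probability.

**Proposition 2.** Let $(U_n,Z_n)$ have order $n$, let $G_n$ be a function of $Z_n$, and let $w$ be a weight. Then
$$
\lim_{M\to\infty}\liminf_{n\to\infty}E\big[w(U_n)\min\{n^2(U_n-G_n)^2,M\}\big]\ge\Gamma(w).
$$

*Proof.* We may assume that $G_n\in[0,1]$ and that the left side, denoted $L$, is finite. A diagonal choice gives a subsequence along which the expectation has upper limit at most $L$ for every $M$. Since $w>0$ on $(0,1)$, it follows that $U_n-G_n\to0$ in probability.

Let $Q_n$ be the conditional law of $n(U_n-G_n)$ given $Z_n$. It is a random element of the compact space of probability measures on $[-\infty,\infty]$. Along a further subsequence, $(G_n,Q_n)$ converges in distribution to some $(G,Q)$. The rv $G$ is uniform, and monotone convergence in $M$ gives
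$$
E\Big[w(G)\int y^2\,dQ(y)\Big]\le L.\tag{5}
$$

Define $\nu_n$ from the exponents as in Lemma 2. In the real case, pass to a subsequence along which $\nu_n$ converges vaguely on $(0,\infty)$. Put $D=\liminf D_{\nu_n}$ and $b=b_D$. Then $b\in\mathcal B$. In the complex case this follows from Fatou's lemma. In the real case, $D=D_\nu$ away from zero, where $\nu$ is the vague limit.

Let $(u,q)$ be in the support of the law of $(G,Q)$, with $0<u<1$ and $\int y^2dq<\infty$. Every neighbourhood of $(u,q)$ contains $(G_n,Q_n)$ with positive probability for all large $n$. So there are values $z_n$ of $Z_n$ at which the conditional cdf lies in $\mathcal E(\Lambda_n)$ and $(G_n,Q_n)\to(u,q)$.

Apply Lemma 2 to these conditional laws, with $R\sim q$. It gives $2\pi b(u)\ge|\{\varphi_R\ne0\}|$. Since $b(u)$ is finite, $R$ is not constant, and Lemma 1 yields $\int y^2dq\ge b(u)^{-2}$. By (5), $L\ge\int w/b^2\ge\Gamma(w)$. ∎

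### 3.2 Representation

We first show how to restore positivity and exact margins after an approximation.

**Lemma 5.** Let $g\ge0$ on $[0,1]^d$ be uniformly within $\varepsilon\le1$ of an element of $\mathcal V_n^{\otimes d}$. Suppose that its univariate margins are uniformly within $\varepsilon$ of one. Then some copula density $c\in\mathcal V_n^{\otimes d}$ satisfies $\|c-g\|_1=O(\varepsilon)$, with a constant depending only on $d$.

*Proof.* Let $h$ be the real part of the approximating element, with margins $h_m$ and integral $s$. The function
$$
\tilde h(\boldsymbol u)=h(\boldsymbol u)-\sum_{m=1}^d\{h_m(u_m)-1\}+(d-1)(s-1)
$$
lies in $\mathcal V_n^{\otimes d}$, has all margins equal to one, and satisfies $|\tilde h-g|\le4d\varepsilon$. Take $c=(\tilde h+4d\varepsilon)/(1+4d\varepsilon)$. ∎

Let $\psi\in C^2[0,1]$ be such that $w=\psi''/2$ is a weight. Define the loss
$$
B_\psi(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)=2\int_v^u(u-s)w(s)\,ds.
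$$
For $\psi(u)=u^2$, it equals $(u-v)^2$.

**Proposition 3.** There are pairs $(U,W)$ with cdf in $\mathcal P_n^2$ such that
$$
E[B_\psi(U,W)]\le\frac{\Gamma(w)+o(1)}{n^2}.
$$

*Proof.* Fix $\nu$ and $\beta$ as in Section 2.3, and a continuous function $q>\pi^2w/\Omega^2$ on $[0,1]$. By Lemma 3 and compactness, finitely many relatively open intervals $I_j$ cover $[0,1]$, with numbers $\omega_j$ such that Lemma 3 applies to $(I_j,\omega_j)$ and
$$
\pi^2\omega_j^{-2}\sup_{I_j}w\le\inf_{I_j}q.\tag{6}
$$
Choose smooth $\chi_j\ge0$ supported in $I_j$, constant near $0$ and near $1$, with $\sum_j\chi_j^2=1$.

*Step 1: a nonnegative kernel.* Let $Y_j=\pi Y/(n\omega_j)$. The density of $\langle u+Y_j\rangle$ is
$$
P_j(u,v)=1+2\sum_{0<\pi l<n\omega_j}E[\cos(\pi lY_j)]\cos(\pi lu)\cos(\pi lv),
$$
as one sees from its cosine moments. Put $g_0(u,v)=\sum_j\chi_j(u)\chi_j(v)P_j(u,v)$.

On $I_j^2$ we have $B_\psi(u,v)\le(u-v)^2\sup_{I_j}w$. We also have $2\chi_j(u)\chi_j(v)\le\chi_j(u)^2+\chi_j(v)^2$ and $|\langle u+Y_j\rangle-u|\le|Y_j|$. By the symmetry of $P_j$ and (6),
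$$
\iint B_\psi\,g_0\le\sum_j\frac{\pi^2\sup_{I_j}w}{n^2\omega_j^2}\int\chi_j^2\le\frac1{n^2}\int q.
$$

*Step 2: the margins.* The functions $\chi_j(\langle\cdot\rangle)$ are smooth and periodic. By Taylor's formula and $E[Y^2]=1$, both margins of $g_0$ equal
$$
\sum_j\chi_j(u)E[\chi_j(\langle u+Y_j\rangle)]=1+\frac{a(u)}{n^2}+o(n^{-2}),\qquad a=\sum_j\frac{\pi^2\chi_j\chi_j''}{2\omega_j^2},
$$
uniformly in $u$. Set
$$
g(u,v)=\Big(1-\frac{a(u)}{2n^2}\Big)\Big(1-\frac{a(v)}{2n^2}\Big)g_0(u,v).
$$
Since $\int a(v)g_0(u,v)\,dv\to a(u)$ uniformly, the margins of $g$ are $1+o(n^{-2})$ uniformly. For large $n$, we have $0\le g\le(1+o(1))g_0$.

*Step 3: passage to power functions.* The function $g$ is a sum of $O(n)$ products with bounded coefficients. Each factor has the form $\chi_j(u)\cos(\pi lu)$ or $a(u)\chi_j(u)\cos(\pi lu)$, with $\pi l<n\omega_j$. By Lemma 3, $g$ is uniformly within $o(n^{-2})$ of $\mathcal V_n^{\otimes2}$. Lemma 5 then gives a copula density $c\in\mathcal V_n^{\otimes2}$ with $\iint B_\psi c\le(\int q+o(1))/n^2$.

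*Step 4: the choice of exponents.* This copula lies in $\mathcal P_N^2$ when $n=\lfloor(N-1)/(\|\nu\|+\beta)\rfloor$. The function $w/\Omega^2$ is bounded and upper semicontinuous, so $\int q$ can be made arbitrarily close to $\pi^2\int w/\Omega^2$.

Take $b\in\mathcal B$ with $\int w/b^2<\infty$, which forces $b>0$. Choose $\nu$ by Lemma 4 and let $\beta=\varepsilon$. Since $\Omega\ge2\varepsilon$ everywhere,
$$
\limsup_{N\to\infty}N^2\inf_{\mathcal P_N^2}E[B_\psi(U,W)]\le(1+2\varepsilon)^2\Big(\int\frac w{b^2}+\frac{\pi^2\delta\max w}{2\varepsilon^2}\Big).
$$
Let $\delta\to0$, then $\varepsilon\to0$, and minimize over $b$. ∎

We can now identify the best decomposition of the uniform distribution. Let
$$
e_n(\psi)=\inf\big\{E[\psi(U)]-E[\psi(E[U\mid Z])]:(U,Z)\text{ has order }n\big\}.
$$
For $\psi(u)=u^2$ we write $e_n$. This is the infimum of $E[\operatorname{Var}(U\mid Z)]$.

**Theorem 1.** Let $\psi\in C^2[0,1]$ with $\psi''>0$ on $(0,1)$, and let $w=\psi''/2$. Then
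$$
e_n(\psi)=\frac{\Gamma(w)+o(1)}{n^2}.
$$
Moreover, there are pairs $(U,J)$ of order $n$, with $J$ uniform on $\{1,\dots,n^2\}$, such that $n^2E[B_\psi(U,J/n^2)]\to\Gamma(w)$. These pairs attain $e_n(\psi)$ asymptotically.

*Proof.* The quantity minimized in $e_n(\psi)$ equals $E[B_\psi(U,G)]$ for $G=E[U\mid Z]$. By convexity, it is at most $E[B_\psi(U,G')]$ for any other function $G'$ of $Z$ with values in $[0,1]$.

Restricting the integral defining $B_\psi$ to $|s-u|\le\sqrt M/n$ gives
$$
n^2B_\psi(u,v)\ge(w(u)-o(1))\min\{n^2(u-v)^2,M\},
$$
uniformly in $u$ and $v$. Proposition 2 now gives the lower bound.

For the upper bound, take $(U,W)$ from Proposition 3 and let $J=\lceil n^2W\rceil$. The conditional cdfs given $J$ are averages of those given $W$, so $(U,J)$ has order $n$. Since $\partial_vB_\psi=-\psi''(v)(u-v)$, replacing $W$ by $J/n^2$ changes the expected loss by $O(n^{-2}E|U-W|+n^{-4})$. Strict convexity gives $E|U-W|\to0$, so this change is $o(n^{-2})$. ∎

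Let $F_j$ be the cdf of $U$ given $J=j$ in Theorem 1. For any $d$ and any vector $\boldsymbol J$ with uniform margins on $\{1,\dots,n^2\}$,
$$
C(\boldsymbol u)=E\Big[\prod_{m=1}^dF_{J_m}(u_m)\Big]\tag{7}
$$
is a copula in $\mathcal S_n^d$. As with GFGM copulas, no further admissibility condition is needed. From now on, the $F_j$ are those obtained for $\psi(u)=u^2$, unless we specify another $\psi$.

### 3.3 Approximation of an arbitrary copula

Let $\mathcal W_2^2(C,C')$ be the minimum of $E\|\boldsymbol V-\boldsymbol U\|^2$ over all couplings of $\boldsymbol V\sim C$ and $\boldsymbol U\sim C'$, with the Euclidean norm.

**Theorem 2.** For every $d\ge2$ and every $d$-variate copula $C$, some copula $C'$ of the form (7) satisfies
$$
\mathcal W_2^2(C,C')\le\frac{d(\gamma+o(1))}{n^2},
$$
where $o(1)$ depends on neither $d$ nor $C$. For fixed $d\ge3$, the constant is optimal even in the larger class $\mathcal P_n^d$:
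$$
\lim_{n\to\infty}n^2\sup_C\inf_{C'\in\mathcal P_n^d}\mathcal W_2^2(C,C')=d\gamma.
$$

*Proof.* Let $\boldsymbol V\sim C$ and $J_m=\lceil n^2V_m\rceil$. Given $\boldsymbol V$, draw the $U_m\sim F_{J_m}$ independently. Since $|V_m-J_m/n^2|\le n^{-2}$, Theorem 1 gives
$$
E[(U_m-V_m)^2]\le\frac{\gamma+o(1)}{n^2}.\tag{8}
$$
This proves the first claim.

For the second, we choose a target in which any two coordinates nearly determine the rest. Let $q>d$ be a prime in $[n^{2/3},2n^{2/3}]$. Let $A$ and $A'$ be uniform on $\{0,\dots,q-1\}$, and let $V_0$ be standard uniform, all independent. Put
$$
V_m=\frac{(A+mA')\bmod q}{q}+\frac{A'+V_0}{q^2},\qquad m=1,\dots,d.
$$
Each $V_m$ is standard uniform, and any two of the integers $\lfloor qV_j\rfloor$ determine $(A,A')$.

Couple $\boldsymbol V$ with a vector $\boldsymbol U$ whose cdf is in $\mathcal P_n^d$, with cost within $n^{-3}$ of the infimum. By the first claim, the cost is $O(n^{-2})$. Thus
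$$
\Pr(\lfloor qU_j\rfloor\ne\lfloor qV_j\rfloor)\le\Pr(|U_j-V_j|>n^{-5/6})+2qn^{-5/6}\to0.
$$
Since $d\ge3$, we can recover $(A,A')$ from $\boldsymbol U_{-m}$ with probability tending to one. This gives a function $G_m$ of $\boldsymbol U_{-m}$ with $|G_m-V_m|\le q^{-2}=o(1/n)$ on that event. For each $M$,
$$
E[\min\{n^2(U_m-G_m)^2,M\}]\le n^2E[(U_m-V_m)^2]+o(1).
$$
Proposition 2 gives $\liminf n^2E[(U_m-V_m)^2]\ge\gamma$. Summing over $m$ completes the proof. ∎

### 3.4 Association measures

Put $c_d=(d+1)2^d/(2^d-d-1)$. The lower and upper multivariate Spearman's rhos used by Blier-Wong et al. (2024) can be written as
$$
\rho^{cL}=1-c_d\Big(\frac1{d+1}-E\Big[\prod_m(1-U_m)\Big]\Big),\qquad
\rho^{cU}=1-c_d\Big(\frac1{d+1}-E\Big[\prod_mU_m\Big]\Big).
$$
Their average is $\rho^c$.

**Theorem 3.** Fix $d\ge2$. Let $\rho$ be $\rho^{cL}$, $\rho^{cU}$ or $\rho^c$, and let $\psi(u)$ be, respectively, $(1-u)^d$, $u^d$ or their average. Then
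$$
\sup_{\mathcal S_n^d}\rho=1-\frac{c_d\,\Gamma(\psi''/2)+o(1)}{n^2}.
$$
In the complex case, the constant $c_d\Gamma(\psi''/2)$ for $\rho^{cU}$ equals
$$
\frac{27\cdot2^{d-1}d(d-1)}{(2^d-d-1)(d+1)^2},
$$
which tends to $27/2$ as $d\to\infty$. The constant for $\rho^{cL}$ in the complex case is asymptotic to $(\log d)^2$.

*Proof.* Let $G_m=E[U_m\mid J_m]$. Conditional independence and the arithmetic–geometric mean inequality give
$$
E\Big[\prod_mU_m\Big]=E\Big[\prod_mG_m\Big]\le\frac1d\sum_mE[G_m^d].
$$
The same holds with $1-U_m$ and $1-G_m$. Hence
$$
1-\rho\ge\frac{c_d}d\sum_mE[\psi(U_m)-\psi(G_m)]\ge c_d\,e_n(\psi).
$$
The first inequality is an equality for (7) with $J_1=\dots=J_d$. Theorem 1, applied with this $\psi$, proves the first claim. The constant for $\rho^{cU}$ follows from Proposition 1.

For $\rho^{cL}$, we have $w(u)=\frac12d(d-1)(1-u)^{d-2}$, and $(d+1)u^2w(u)$ is a beta density with mean $3/(d+2)$. Every $b\in\mathcal B$ satisfies $ub(u)\log(1/u)\le\int_u^1b\le1$. By Jensen's inequality,
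$$
\Gamma(w)\ge\int_0^1w(u)u^2\log^2u\,du\ge\frac1{d+1}\log^2\frac{d+2}3.
$$
Conversely, taking $b$ proportional to $1/\max(u,s)$, for $0<s<1$, gives
$$
\Gamma(w)\le\Big(1+\log\frac1s\Big)^2\Big(\frac1{d+1}+\frac{ds^2}2\Big).
$$
Take $s=1/(d\log d)$ and use $c_d\sim d$. ∎

**Remark 1.** In the tables of Blier-Wong et al. (2024), the largest $\rho^{cU}$ withstands increasing dimension much better than the largest $\rho^{cL}$. Theorem 3 shows that an asymmetry in the same direction survives optimization over all exponents. It comes from the monotonicity of $ub(u)$, which reflects the shift invariance used in Lemma 2.

## 4 Bivariate case and pairwise dependence

We now compare $\mathcal S_n^d$ with $\mathcal P_n^d$. Spearman's rho of a pair is $1-6E[(U_i-U_j)^2]$. Let $\bar\rho$ be its average over all pairs $i<j$.

**Theorem 4.** In dimension two,
$$
\sup_{\mathcal P_n^2}\bar\rho=1-\frac{6\gamma+o(1)}{n^2}.
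$$
Uniformly in $d\ge2$,
$$
\sup_{\mathcal S_n^d}\bar\rho=1-\frac{12\gamma+o(1)}{n^2},\qquad
\sup_{\mathcal P_n^d}\bar\rho\le1-\frac{12\gamma(1-1/d)+o(1)}{n^2}.
$$

*Proof.* Let $G_m$ be the average of the coordinates of $\boldsymbol U_{-m}$. We have the identity
$$
\binom d2^{-1}\sum_{i<j}(U_i-U_j)^2=\frac{2(d-1)}{d^2}\sum_m(U_m-G_m)^2.
$$
In $\mathcal P_n^d$, each $E[(U_m-G_m)^2]$ is at least $e_n$. Thus $1-\bar\rho\ge12(1-1/d)e_n$. For $d=2$, Proposition 3 attains this bound asymptotically.

In $\mathcal S_n^d$, conditional independence gives
$$
E[(U_i-U_j)^2]\ge E[\operatorname{Var}(U_i\mid J_i)]+E[\operatorname{Var}(U_j\mid J_j)]\ge2e_n.
$$
The copula (7) with $J_1=\dots=J_d$ attains this asymptotically. Theorem 1 completes the proof. ∎

Every bivariate Sarmanov copula with bounded kernel derivatives has a Bernoulli representation (Blier-Wong, 2026). In contrast, for large $n$, the bivariate copulas in $\mathcal P_n^2$ with nearly maximal rho have no representation (1) with $n$ exponents.

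## 5 Extreme negative dependence

Let $S=U_1+\dots+U_d$. Since
$$
\bar\rho=-\frac1{d-1}+\frac{12\operatorname{Var}(S)}{d(d-1)},
$$
minimizing $\bar\rho$ is the same as minimizing $\operatorname{Var}(S)$.

Among all copulas the minimum variance is zero (Gaffke and Rüschendorf, 1981). For two coordinates, take $(V,1-V)$ with $V$ standard uniform. For three, take $V_1=V$, $V_2=(V+1/2)\bmod1$ and $V_3=3/2-V_1-V_2$. In this section, $\boldsymbol V$ consists of independent blocks of these two kinds, so that $\sum_mV_m=d/2$.

**Theorem 5.** Uniformly in $d\ge2$,
$$
\inf_{\mathcal S_n^d}\operatorname{Var}(S)=\frac{d(\gamma+o(1))}{n^2}.
$$
In the complex case, for every fixed $d\ge2$,
$$
\inf_{\mathcal P_n^d}\operatorname{Var}(S)=\frac{1+o(1)}{n^2}.
$$

*Proof.* In $\mathcal S_n^d$, conditioning on $\boldsymbol J$ gives $\operatorname{Var}(S)\ge de_n$. For the upper bound, construct $\boldsymbol U$ from $\boldsymbol V$ as in the proof of Theorem 2, and put $\xi_m=E[U_m\mid J_m]-V_m$. Then
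$$
E[(U_m-V_m)^2]=E[\operatorname{Var}(U_m\mid J_m)]+E[\xi_m^2].
$$
By (8) and Theorem 1, the first term on the right is $(\gamma+o(1))/n^2$ and the second is $o(n^{-2})$. The $\xi_m$ are centred and independent across blocks of size at most three. Therefore
$$
\operatorname{Var}(S)\le\sum_mE[\operatorname{Var}(U_m\mid J_m)]+3\sum_mE[\xi_m^2]=\frac{d(\gamma+o(1))}{n^2}.
$$

In $\mathcal P_n^d$, conditioning on $\boldsymbol U_{-1}$ gives $\operatorname{Var}(S)\ge e_n$. To attain this in the complex case, we perturb $\boldsymbol V$ by errors that mostly cancel in the sum.

Fix $\varepsilon\in(0,1)$ and put $\beta=\varepsilon$ and $\omega=(1-\varepsilon)\pi$. Apply Lemma 4 with $b=1$, taking $\delta$ so small that $\beta/\sqrt{u(1-u)}\ge\pi$ outside $[\delta,1-\delta]$. Then $\Omega\ge\pi$ everywhere. By Lemma 3 and a partition of unity, all functions $\cos(su)$ with $|s|\le n\omega$ are uniformly within $O(n^{-k})$ of $\mathcal V_n$, for every $k$.

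Let $Y_0,\dots,Y_d$ be independent copies of $Y$, independent of $\boldsymbol V$, and let $\bar Y$ be the average of $Y_1,\dots,Y_d$. Define
$$
Z_m=\frac\pi{n\omega}\Big(\frac{Y_0}{(1-\varepsilon)d}+\frac{Y_m-\bar Y}{\varepsilon}\Big),\qquad U_m=\langle V_m+Z_m\rangle.
$$
Each $Z_m$ is symmetric. Hence $E[\cos(\pi lU_m)]=E[\cos(\pi lV_m)]E[\cos(\pi lZ_m)]=0$ for $l\ge1$, so $U_m$ is uniform.

Write $\bar t$ for the average of the coordinates of $\boldsymbol t$. The characteristic function of $\boldsymbol Z$ vanishes at $\boldsymbol t$ unless $|\bar t|<(1-\varepsilon)n\omega$ and $|t_m-\bar t|<\varepsilon n\omega$ for all $m$. In particular, it vanishes if some $|t_m|\ge n\omega$. Thus $E[\prod_m\cos(\pi l_mU_m)]=0$ whenever some $\pi l_m\ge n\omega$.

It follows that $\boldsymbol U$ has a density that is a sum of $O(n^d)$ products of cosines, with frequencies below $n\omega$ and coefficients bounded by $2^d$. By Lemmas 3 and 5, this density is within $o(n^{-2})$ in $L^1$ of a copula density in $\mathcal V_n^{\otimes d}$. The replacement changes $\operatorname{Var}(S)$ by $o(n^{-2})$.

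Finally, $|U_m-V_m-Z_m|\le2|Z_m|1_{\{V_m+Z_m\notin[0,1]\}}$. By dominated convergence, this is $o(1/n)$ in $L^2$. Since $\sum_mZ_m=Y_0/\{n(1-\varepsilon)^2\}$, we get $n^2\operatorname{Var}(S)\to(1-\varepsilon)^{-4}$. The copula uses at most $(1+2\varepsilon)n+1$ exponents per coordinate. Letting $\varepsilon\to0$ completes the proof. ∎

## 6 Conclusion

With well-chosen components, the latent-variable construction behind GFGM copulas is asymptotically the best use of $n$ power functions for approximating an arbitrary copula in dimension at least three. It is also nearly optimal for positive pairwise dependence in high dimensions. Its main weakness is negative dependence, where conditional independence prevents errors from cancelling. With complex exponents, the construction needs asymptotically $\sqrt d$ times as many powers as an unrestricted copula to reach the same small variance of the sum.

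Our results are asymptotic. We give no rate for the $o(1)$ terms, and the optimal components are not in closed form. We have not shown that these components can be stochastically ordered, the property that transfers the supermodular order from $\boldsymbol J$ to $\boldsymbol U$. Three constants for $\mathcal P_n^d$ remain open: the Wasserstein constant for $d=2$, the constant for the largest $\bar\rho$ for each $d\ge3$, and the constant for the smallest variance of the sum with real exponents.

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3:467–473.

Baker, R. (2008). An order-statistics-based method for constructing multivariate distributions with fixed marginals. *Journal of Multivariate Analysis*, 99:2312–2327.

Battagliola, M. L. and Peralta, O. (2026). Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143.

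Bladt, M. and Nielsen, B. F. (2010). On the construction of bivariate exponential distributions with an arbitrary correlation coefficient. *Stochastic Models*, 26:295–308.

Blier-Wong, C. (2026). Stochastic representation of Sarmanov copulas. arXiv:2601.09016.

Blier-Wong, C., Cossette, H., Legros, S. and Marceau, E. (2024). A new method to construct high-dimensional copulas with Bernoulli and Coxian-2 distributions. *Journal of Multivariate Analysis*, 201. arXiv:2209.13675.

Boas, R. P. and Kac, M. (1945). Inequalities for Fourier transforms of positive functions. *Duke Mathematical Journal*, 12:189–206.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik*, 4:99–157.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Buchholz, P. (2021). On the representation of correlated exponential distributions by phase type distributions. arXiv:2108.12223.

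Cheung, E. C. K., Peralta, O. and Woo, J.-K. (2022). Multivariate matrix-exponential affine mixtures and their applications in risk theory. arXiv:2201.11122.

Cossette, H., Marceau, E., Mutti, A. and Semeraro, P. (2024). Generalized FGM dependence: Geometrical representation and convex bounds on sums. arXiv:2406.10648.

Gaffke, N. and Rüschendorf, L. (1981). On a class of extremal problems in statistics. *Mathematische Operationsforschung und Statistik, Series Optimization*, 12:123–135.

Huang, J. S. and Kotz, S. (1984). Correlation structure in iterated Farlie–Gumbel–Morgenstern distributions. *Biometrika*, 71:633–636.

Huang, J. S. and Kotz, S. (1999). Modifications of the Farlie–Gumbel–Morgenstern distributions. A tough hill to climb. *Metrika*, 49:135–145.

Kolountzakis, M. N. and Révész, Sz. Gy. (2006). On pointwise estimates of positive definite functions with given support. *Canadian Journal of Mathematics*, 58. Numbering as in arXiv:math/0302193.

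Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39:44–48.

Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory*, 20:535–562.

Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.
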